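# A VARIATIONAL ELLIPTIC EIGENVALUE PROBLEM WITH ONLY ONE EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hess showed that his monotonicity condition (P) on $f'$ suffices to find one solution of $f'u=\lambda g'u$ by constrained minimization. We show that for even functionals it need not give a second pair of solutions, even for multiple integrals. On every smooth bounded domain in $\mathbb R^n$, $n\ge2$, we construct a Dirichlet problem for a system of eleven equations which has exactly one eigenvalue, and this eigenvalue is simple. The integrand of $f$ is even, homogeneous of degree two, of class $C^1$ in $(u,Du)$ and uniformly polyconvex, and $f'$ satisfies (P). The functional $g$ is the squared $L^2$ norm of two of the components. The Lusternik–Schnirelmann levels tend to infinity, but only the first is an eigenvalue. In contrast, for homogeneous integrands of the form $F_1(x,Du)+F_2(x,u)$, condition (P) makes every level an eigenvalue.

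**Introduction.** This paper is concerned with

**PROBLEM (\*).** *Let $f$ and $g$ be even functionals, with $g$ weakly continuous and $f$ coercive on a level set of $g$ of infinite genus. How much monotonicity must $f'$ have for $f'u=\lambda g'u$ to possess infinitely many solutions on this level set?*

For one solution very little is needed. Hess [10] obtained it under a condition, called (P), which is shared by monotone operators, pseudomonotone operators and operators of type $(S)^+$. The Lusternik–Schnirelmann theorems of Browder [6] and Amann [1] give infinitely many solutions. They assume conditions of type $(S)$, from which the strong convergence of almost critical sequences is deduced.

The difference matters for elliptic systems. There the natural hypotheses are polyconvexity [2] and quasimonotonicity (Zhang [17], Landes [12]), and these do not by themselves supply such convergence. Müller and Šverák [13] and Székelyhidi [15] showed that strongly quasiconvex and polyconvex integrals may have very irregular critical points. Ball [3] lists among the open problems of elasticity the search for methods which produce equilibria other than global minimizers. The examples in [13], [15] exhibit too many solutions. They do not decide whether the solutions predicted by the Lusternik–Schnirelmann theory exist.

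We show that all of these solutions except the minimizer can be absent. Starting from a linear system, we delete any prescribed set of its higher eigenvalues, and create no new ones, by an arbitrarily $C^1$-small change of the integrand. Condition (P), homogeneity and uniform polyconvexity are retained. We know of no earlier example of this kind. Bobkov [5] has recently found the opposite phenomenon for the $p$-Laplacian, namely eigenvalues which are not Lusternik–Schnirelmann levels.

The results are stated in §1. In §2 we construct an integrand with a family of oscillating equilibria. It uses the cubic form and the three plane waves of Šverák [14]; for another recent use of his six-row torus of matrices see [7]. In §3 and §4 a single eigenfunction is pushed along this family to infinite frequency, where it disappears. This recalls Bessaga's deletion of a point from Hilbert space [4]. In §5 infinitely many deletions are carried out at once, by letting the integrand read the eigenvalue from the pointwise values of the solution. The positive result is proved in §6.

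**1.** Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary, and let $X=H^1_0(\Omega;\mathbb R^N)$. We write $\rightharpoonup$ for weak convergence, $t_\pm=\max(\pm t,0)$, and $c,C$ for positive constants.

**DEFINITION** [10]. A map $T:X\to X^*$ satisfies *condition* (P) if $u_j\rightharpoonup u$ implies $\limsup\,(Tu_j,u_j-u)\ge0$.

Let $\mathcal F$ be the class of integrands $F(x,u,\xi)$ such that $F,F_u,F_\xi$ are continuous and
$$F(x,tu,t\xi)=t^2F(x,u,\xi)\quad(t\in\mathbb R),$$
$$c|\xi|^2\le F\le C(|u|^2+|\xi|^2),\qquad |F_u|+|F_\xi|\le C(|u|+|\xi|).$$
For $F\in\mathcal F$ and an orthogonal projection $\Pi\ne0$ of $\mathbb R^N$, put
$$f(u)=\int_\Omega F(x,u,Du)\,dx,\qquad g(u)=\int_\Omega|\Pi u|^2\,dx.$$
These are even $C^1$ functionals, $f$ is coercive, and $g$ is weakly sequentially continuous. The equation $f'u=\lambda g'u$ is the weak form of
$$-\operatorname{div}F_\xi(x,u,Du)+F_u(x,u,Du)=2\lambda\Pi u,\qquad u|_{\partial\Omega}=0.\tag{1}$$
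We call $\lambda$ an *eigenvalue* if (1) has a solution $u\in X\setminus\{0\}$, and *simple* if the solutions form a line. The Lusternik–Schnirelmann levels are $c_k=\inf_A\max_Af$, where $A$ runs over the compact symmetric subsets of $\{g=1\}$ of genus at least $k$. Comparison with the Dirichlet integral shows that they are finite and tend to infinity.

Our main result is

**THEOREM 1.** *Let $n\ge2$ and $N=11$, and let $\Pi$ be the projection onto two of the coordinates. There is a quadratic integrand $F_0\in\mathcal F$, with eigenvalues $0<\lambda_1<\lambda_2<\cdots\to\infty$, which has the following property. For every $\varepsilon>0$ and every set $\Sigma\subset\{\lambda_k\}$ containing $\lambda_1$, there is an $F\in\mathcal F$ such that:*

(i) *$f'$ satisfies condition* (P), *$F-c|\xi|^2$ is polyconvex in $\xi$ for some $c>0$, and $F_\xi$ is uniformly Lipschitz in $\xi$;*

(ii) *$|F-F_0|\le\varepsilon|u|^2$ and $|D_{(u,\xi)}(F-F_0)|\le\varepsilon|u|$;*

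(iii) *the set of eigenvalues of* (1) *is exactly $\Sigma$, and each of them is simple.*

Take $\Sigma=\{\lambda_1\}$. Then on every level set $\{g=t\}$, $t>0$, the pair of minimizers furnished by [10, Theorem 2] is the only pair of solutions. By (ii), $|c_k/\lambda_k-1|\le C\varepsilon$ for all $k$. Hence for small $\varepsilon$ none of $c_2,c_3,\dots$ is an eigenvalue.

The coupling of $u$ with $Du$ in this example cannot be avoided:

**THEOREM 2.** *Let $n,N\ge1$ and $\Pi\neq0$ be arbitrary. Suppose that $F\in\mathcal F$ has the form $F_1(x,\xi)+F_2(x,u)$ and that $f'$ satisfies condition* (P). *Then every $c_k$ is an eigenvalue.*

Theorem 2 is included for contrast. It is close in spirit to the study of quasimonotone and pseudomonotone operators in [12].

**REMARK.** Theorem 1 has no analogue for $n=1$ or $N=1$. In those cases uniform polyconvexity is uniform convexity, and $f'$ is of type $(S)^+$. Our proof uses that $\Pi$ has a kernel, and we make no assertion about counterexamples with $\Pi=I$.

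**2.** From now until the end of §5 we assume $n\ge2$. A *null form* is a linear combination of $2\times2$ minors. For a $C^1$ function $\Gamma$ of matrices write
$$[\Gamma](A,H)=\big(D\Gamma(A+H)-D\Gamma(A)\big):H.$$
We call $\Gamma$ *polymonotone* if for each $A$ there is a null form $N_A$ with $[\Gamma](A,H)+N_A(H)\ge0$ for all $H$.

Identify $\mathbb R^6$ with $\mathbb C^3$, with the real scalar product. Fix unit vectors $k_1,k_2,k_3\in\mathbb R^2\times\{0\}\subset\mathbb R^n$ with sum zero. For $\xi\in\mathbb R^{6\times n}$ with rows $\xi^j\in\mathbb C^n$, put
$$z_j(\xi)=\xi^j\cdot k_j,\qquad \xi^\perp=(\xi^j-z_jk_j)_j,$$
so that $|\xi|^2=|z|^2+|\xi^\perp|^2$. Let
$$P(z)=3\sqrt3\operatorname{Re}(z_1z_2z_3),\qquad p(z)=\tfrac13\nabla P(z)=\sqrt3\,(\bar z_2\bar z_3,\bar z_1\bar z_3,\bar z_1\bar z_2),$$
$$U(x)=-\tfrac{i}{\sqrt3}\big(e^{ik_1\cdot x},e^{ik_2\cdot x},e^{ik_3\cdot x}\big).$$
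Then $P(z)\le|z|^3$ and $|U|=1$. Every matrix $Y=DU(x)$ satisfies $Y^\perp=0$, $|Y|=1$, $P(z(Y))=1$ and $p(z(Y))=z(Y)$.

**LEMMA 1.** *There exist a constant $K>1$, a function $W$ on $\mathbb R^{6\times n}$ with Lipschitz gradient, a smooth $\chi\ge0$ supported in $\{|\xi|\le\frac12\}$ with $\chi(0)>0$, and null forms $N_A$ depending polynomially on $A$ for $|A|\le2$, with the following properties. Put $W_t=W+t\chi$ for $0\le t\le4$, and $Q(\xi)=\frac{K+1}2|\xi|^2+K|\xi^\perp|^2$.*

(a) *For all $A$ and $H$,*
$$[W_t](A,H)+N_A(H)\ge c\min\big(1,\ |A|^2+\big||A+H|-1\big|\big)|H|^2.\tag{2}$$

(b) *$W_t-c|\xi|^2$ is polyconvex, and $W-Q$ is constant for $|\xi|\ge3$.*

(c) *If $Y=DU(x)$ and $1<s<2$, then $W$ is smooth near $sY$, $D^2W(sY)$ is positive definite, and $DW(sY)=(K-1)s(s-1)Y$. The value $W(sY)$ is a polynomial in $s$ alone, equal to $\frac16$ at $s=1$.*

**PROOF.** Put $W^0=\frac12|\xi|^2-\frac13P(z(\xi))$. Suppose first that $A$ and $\xi=A+H$ have norm at most $2$. Write $\alpha=z(A)$, $\eta=z(H)$ and $z=\alpha+\eta$. Then
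$$[W^0](A,H)+\alpha\cdot p(\eta)=|H^\perp|^2+|\eta|^2-z\cdot p(\eta).$$
For $\eta\ne0$ put $e=\eta/|\eta|$ and $E=1-|p(e)|^2+|z-p(e)|^2$. Then
$$|\eta|^2-z\cdot p(\eta)=\tfrac12\big(E+1-|z|^2\big)|\eta|^2.$$

Let $d^2=\sum(|e_j|^2-\frac13)^2$. We have $1-|p(e)|^2=\frac32d^2$. The Hermitian product of $p(e)$ and $e$ has squared modulus $27|e_1e_2e_3|^2=1+O(d^2)$. It follows that
$$\operatorname{dist}(\alpha,\mathbb Ce)^2=\operatorname{dist}(z,\mathbb Ce)^2\le CE.$$
The quadratic form $m_\alpha(\eta)=|\sum\alpha_j\bar\eta_j|^2-\sum|\alpha_j|^2|\eta_j|^2$ therefore satisfies
$$m_\alpha(e)\ge(\tfrac23-d)|\alpha|^2-CE\ge\tfrac12|\alpha|^2-CE.$$
Thus, for a small fixed $\kappa\in(0,1)$,
$$[W^0](A,H)+\alpha\cdot p(\eta)+\kappa m_\alpha(\eta)\ge\tfrac12\big(\kappa|\alpha|^2+1-|z|^2\big)|\eta|^2.$$

The two forms added on the left are combinations, with coefficients $O(|\alpha|)$, of products $l(\eta_i)l'(\eta_j)$, where $i\ne j$ and $l,l':\mathbb C\to\mathbb R$ are real linear. The minor formed from the first two entries of the rows $l(H^i)$ and $l'(H^j)$ equals
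$$\det(k_i,k_j)\,l(\eta_i)l'(\eta_j)+O(|H||H^\perp|).$$
Replacing the products by multiples of these minors defines $N_A$, with an error at most $C|\alpha||H||H^\perp|$. We now use Young's inequality, the identity $1-|z|^2=1-|\xi|^2+|\xi^\perp|^2$, and $|A|^2\le|\alpha|^2+2|\xi^\perp|^2+2|H^\perp|^2$. This gives
$$[W^0](A,H)+N_A(H)\ge\Big(\tfrac\kappa4|A|^2+\tfrac12(1-|\xi|^2)\Big)|H|^2-C|H^\perp|^2.\tag{3}$$

Put $N_A=0$ for $|A|>2$. In $W^0$, multiply $P$ by a smooth cutoff which is $1$ for $|\xi|\le2$ and $0$ for $|\xi|\ge3$. Define
$$W=W^0+K|\xi^\perp|^2+Kh(|\xi|),$$
where $h(0)=0$, $h'(s)=s\,\omega(s)$ and $\omega(s)=\min((s-1)_+,1)$. Since $\omega$ is nondecreasing,
$$[h(|\cdot|)](A,H)\ge\tfrac12\big(\omega(|A|)+\omega(|\xi|)\big)|H|^2.$$
For large $K$, this and (3) give (2) with $t=0$ when $|A|,|\xi|\le2$. In the remaining case the left side of (2) is at least $(K/2-C)|H|^2$.

Let $\chi$ be a small multiple of a cutoff which is constant for $|\xi|\le\frac14$. If $[\chi](A,H)\ne0$, then $|A|\ge\frac14$ or $|\xi|\le\frac12$, so the minimum in (2) is at least $\frac1{16}$. This proves (a).

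For (b), apply (2) to $\tau H$, divide by $\tau$ and integrate over $0<\tau<1$. We obtain
$$W_t(A+H)-W_t(A)-DW_t(A):H+\tfrac12N_A(H)\ge c|H|^2,$$
with a smaller $c$. Indeed, if $|A|<\frac14$, then $||A+\tau H|-1|\ge\frac14$ unless $\frac12<\tau|H|<\frac32$, and so on a set of $\tau$ of measure at least $\frac13$. Thus $W_t-c|\xi|^2$ is supported at each point by an affine function of the minors, and is polyconvex. The second assertion of (b) is clear.

For (c), the formulas for $W(sY)$ and $DW(sY)$ are direct computations. The function $|z|^3-P(z)$ has a minimum at $z(Y)$, whence $2z(Y)\cdot p(\eta)\le|\eta|^2+(z(Y)\cdot\eta)^2$. This gives $D^2W(sY)\ge(K-1)(s-1)I$. Q.E.D.

Let $\mathcal M$ be the set of polymonotone functions $\Gamma$ on $\mathbb R^{6\times n}$ such that $\Gamma-c_0|\xi|^2$ is polyconvex and $D\Gamma$ has Lipschitz constant at most $1/c_0$. We fix $c_0$ so small that $Q$ and all $W_t$ satisfy these conditions with $2c_0$ in place of $c_0$. The set $\mathcal M$ is convex. It is invariant under addition of affine functions and under $\Gamma\mapsto t^2\Gamma((\cdot-S)/t)$, $t\neq0$.

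**3.** We next construct an integrand depending on two parameters, $|a|\le2$ and $|b|\le5$. For $b>0$ it has an equilibrium $e_b$ oscillating at frequency $1/b$. Its integral increases with $a$ at every other state.

Let $B$ be a ball with closure in $\Omega$. Choose $\beta\in C^\infty(\mathbb R^n)$ with $0<\beta\le1$ in $B$ and $\beta=0$ outside $B$. Put
$$U_b(x)=b\big(1+(b/6)^6\big)U(x/b)\quad(b>0),\qquad U_b=0\quad(b\le0),$$
$$e_b=\beta^4U_b,\qquad \zeta_b=\beta DU_b+4U_b\otimes D\beta,$$
so that $De_b=\beta^3\zeta_b$ and $|U_b|\le2b_+$. For $b>0$ let $T_b(x,\cdot)$ be the affine function tangent to $W$ at $DU_b(x)$. For $b\le0$ let $T_b=\frac16$.

Choose the following smooth functions:

- a nondecreasing $\theta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- a nondecreasing $\gamma$, with $\gamma(t)=t$ for $t\le1$, constant on $[2,\infty)$;
- a compactly supported $\sigma:\mathbb R^6\to\mathbb R^6$, equal to the identity on the ball of radius $11$.

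For $x\in B$, $v\in\mathbb R^6$ and $\xi\in\mathbb R^{6\times n}$, set
$$\zeta=\xi/\beta^3,\qquad S=4\big[\theta(\beta/b)\,\sigma(v/\beta^4)+(1-\theta(\beta/b))U_b\big]\otimes D\beta,\qquad Z=(\zeta-S)/\beta.$$
Here $\theta(\beta/b)$ is read as $1$ for $b\le0$. Both $S$ and $\zeta_b$ are bounded. Define
$$V^0=\theta(b)\,Q(\zeta-\zeta_b)+(1-\theta(b))\,\beta^2\big[W_{a+2}(Z)-T_b(x,Z)\big].$$
For $|\zeta|$ above a fixed bound, $V^0-Q(\zeta)$ is affine in $\zeta$. Its linear part $\ell:\zeta$ has a bounded coefficient $\ell=\ell(x,b,v)$. With a large constant $M$, put
$$G=b_+^6\Big[\gamma(|v-e_b|^2)+\gamma\big(|\zeta-\zeta_b|^2/M^2\big)\Big]+\gamma\big((|v|^2-21b)_+^3\big),$$
$$V(x,a,b,v,\xi)=\beta^6\big[V^0-\theta(|\zeta|/M)\,\ell:\zeta+(a+2)G\big].$$
For $x\notin B$ put $V=Q(\xi)$. In $B$ we have
$$V_a=\beta^6\big[(1-\theta(b))\beta^2\chi(Z)+G\big]\ge0.\tag{4}$$

**LEMMA 2.** *For $M$ large the following hold.*

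(a) *$V(x,a,b,v,\cdot)\in\mathcal M$.*

(b) *The function $E=V-Q(\xi)$ and its first derivatives in $(a,b,v,\xi)$ are continuous and bounded. Moreover $E_v=0$ for large $|v|$, and $E_\xi=0$ for large $|\xi|$. On each set $\{b\ge b_0\}$, $b_0>0$, the first derivatives are Lipschitz in $(a,b,v,\xi)$, uniformly in $x$.*

(c) *Let $b>0$ and $|a|<2$. Near the point $(a,b,e_b(x),De_b(x))$, the function $V(x,\cdot)$ is smooth and nonnegative, and it vanishes at that point. Its Hessian there is positive definite in $\xi$, and in $(v,\xi)$ if $x\in B$. The second derivatives there in $a$, in $b$, and in the direction $(0,0,e_b,De_b)$ are bounded independently of $x,a,b$.*

(d) *For $b>0$, $x\in\Omega$ and all $H$,*
$$V_\xi(x,a,b,e_b,De_b+H):H+(1-\theta(b))N_{DU_b(x)}(H)\ge c|H|^2.$$
*For $b\ge2$ one has $V_\xi:H+V_v\cdot d\ge c|H|^2$ at every point $(x,a,b,e_b+d,De_b+H)$.*

**PROOF.** As a function of $\zeta$, $V^0$ is a convex combination of translated and rescaled copies of $Q$ and $W_{a+2}$, plus an affine function. The other two terms in the definition of $V$ have $\zeta$-Hessian $O(1/M)$, and they are convex on $\{|\zeta|\le M/2\}$. If one of the two matrices $A$, $A+H$ lies outside this ball, the corresponding $Z$ has norm at least $2$. The minimum in (2) is then $1$, and the two terms are absorbed. This proves (a).

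The function $E/\beta^6$ is bounded, and is independent of $\zeta$ for $|\zeta|\ge2M$. Its first and second derivatives with respect to $\zeta$ and $S$ are bounded. The matrix $S$ depends on $b$ only where $\beta\le2b$. Hence
$$S_b=O(\beta^{-1}),\qquad S_{bb}=O(\beta^{-3}),\qquad S_v=O(\beta^{-4}).$$
If $b\ge b_0$, then $S$ depends on $v$ only where $\beta\ge b_0$. By Lemma 1(c), the coefficients of $T_b-\frac16$ are $O(b^6)$, and their first two derivatives in $b$ are $O(b^4)$ and $O(b^2)$. The $j$th derivatives of $e_b$ and $\zeta_b$ in $b$ are $O(b^{-2j})$. Outside $S$ and $T_b$, these functions occur only with a factor $b_+^6$ or $\theta(b)$.

These estimates give continuity across $b=0$. They also give
$$E,\,E_a=O(\beta^6),\qquad E_b=O(\beta^5),\qquad E_\xi=O(\beta^3),\qquad E_v=O(\beta^2),$$
and hence continuity across $\partial B$. The rest of (b), and the bounds in (c), follow from the same estimates.

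At $(v,\xi)=(e_b,De_b)$ we have $S=4U_b\otimes D\beta$ and $Z=DU_b$. Also $|e_b|^2<21b$. The remainder of (c) now follows from Lemma 1(c) and the form of $G$.

In $B$, the first inequality of (d) follows from (2) with $A=DU_b(x)$, since $|A|>1$; the terms of order $1/M$ are again absorbed. Outside $B$ it follows from $2Q(H)+N_A(H)\ge c|H|^2$, which is the limit of (2) for large $H$. For $b\ge2$, $V$ is uniformly convex in $\xi$, and $V_\xi$ does not depend on $v$. In this case $V$ depends on $v$ only through $G$, and $G_v\cdot(v-e_b)\ge0$. Q.E.D.

We make $V$ homogeneous by writing $y=(r,rb,ra)\in\mathbb R^3$, $r\ne0$, and
$$\Phi(x,y,v,\xi)=r^2V(x,a,b,v/r,\xi/r).$$
For a function $y(x)$ on $B$, consider weak solutions of
$$\operatorname{div}\Phi_\xi(x,y,v,Dv)=\Phi_v(x,y,v,Dv),\qquad v\in H^1_0(\Omega;\mathbb R^6).\tag{5}$$
Outside $B$, $\Phi=Q(\xi)$ does not involve $y$. The point of the next lemma is that its constant does not deteriorate as $b\to0$.

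**LEMMA 3.** *There is a constant $C_0$ with the following property. Let $\bar y_j=(1,b_j,a_j)$ be constant vectors converging to $(1,b,a)$, where $0<b\le4$ and $|a|\le1$. Let $y_j\in H^1(B;\mathbb R^3)$ satisfy $y_j-\bar y_j\to0$ uniformly, and let $v_j$ solve* (5) *with $y=y_j$. Suppose that either $b>2$, or $(v_j,Dv_j)\to(e_b,De_b)$ in measure on $B$. Then for all large $j$,*
$$\|\Phi_y(\cdot,y_j,v_j,Dv_j)\|_{H^1(B)^*}\le C_0\|y_j-\bar y_j\|_{H^1(B)}.\tag{6}$$

**PROOF.** Put $d_j=v_j-e_{b_j}$, and test (5) with $d_j$. A null form in $Dd_j$ with smooth coefficients has integral $O(\|d_j\|_2\|Dd_j\|_2)$, by integration by parts. Lemma 2(b),(d) therefore give
$$\|Dd_j\|_2\le C\big(\|d_j\|_2+\|y_j-\bar y_j\|_{L^2(B)}\big),$$
where $C$ may depend on $b$. If $b>2$, the term $\|d_j\|_2$ can be omitted. So the convergence in measure holds in both cases.

Let $\mathcal H(x)$ be the Hessian of $\Phi$ in $(y,v,\xi)$ at $((1,b,a),e_b(x),De_b(x))$. By Lemma 2(c), $\mathcal H\ge0$, and its $yy$-block is bounded by a constant $C_1$ independent of $a$ and $b$. Take $C_0=2C_1$, and suppose that (6) fails along a subsequence. Then
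$$t_j=\|y_j-\bar y_j\|_{H^1(B)}+\|d_j\|_2>0.$$
We may assume that $(y_j-\bar y_j,d_j)/t_j\rightharpoonup(\dot y,\dot v)$ in $H^1$, and that $(v_j,Dv_j)$ converges almost everywhere on $B$.

The gradient $D\Phi$ in $(y,v,\xi)$ vanishes at $(\bar y_j,e_{b_j},De_{b_j})$. Hence
$$D\Phi(\cdot,y_j,v_j,Dv_j)=\mathcal H_j\,(y_j-\bar y_j,d_j,Dd_j),$$
with uniformly bounded matrices $\mathcal H_j$ tending to $\mathcal H$ almost everywhere. It follows that $D\Phi(\cdot,y_j,v_j,Dv_j)/t_j\rightharpoonup\mathcal H\dot Y$ in $L^2$, where $\dot Y=(\dot y,\dot v,D\dot v)$.

Testing the limit of (5) with $\dot v$ gives $\int\mathcal H\dot Y\cdot\dot Y=\int\mathcal H\dot Y\cdot(\dot y,0,0)$. By the Cauchy–Schwarz inequality for $\mathcal H$,
$$\int_\Omega\mathcal H\dot Y\cdot\dot Y\le C_1\|\dot y\|_{L^2(B)}^2,\qquad\|(\mathcal H\dot Y)_y\|_{L^2(B)}\le C_1\|\dot y\|_{L^2(B)}.$$
The embedding $L^2(B)\subset H^1(B)^*$ is compact. So the left side of (6), divided by $t_j$, has a limit which is at most $C_1\liminf\|y_j-\bar y_j\|_{H^1}/t_j$. Since (6) fails, $\|y_j-\bar y_j\|_{H^1}/t_j\to0$. Thus $\dot y=0$, $\|\dot v\|_2=1$ and $\int\mathcal H\dot Y\cdot\dot Y=0$. By Lemma 2(c), $D\dot v=0$ in $\Omega$, a contradiction. Q.E.D.

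**4.** We now delete one eigenvalue. Let $L_i=-\Delta+q_i$, $i=1,2$, with $q_i\in C^1(\bar\Omega)$, have simple Dirichlet spectra. Let $\mu_0$ be an eigenvalue of $L_1$ which is not an eigenvalue of $L_2$ and exceeds the lowest eigenvalue of $L_2$. Let $I$ be a compact interval about $\mu_0$ containing no other eigenvalue of either operator. For $s=(s_1,s_2,s_3)\in H_0^1(\Omega;\mathbb R^3)$ and $v\in H_0^1(\Omega;\mathbb R^6)$, put
$$J_\mu(s,v)=\sum_{i=1}^2\big((L_i-\mu)s_i,s_i\big)+\int_\Omega\big(|Ds_3|^2+Q(Dv)+R(x,s,v,Dv)\big)dx.$$

**PROPOSITION.** *For every $\varepsilon>0$ there is a function $R(x,s,v,\xi)$, continuous together with its first derivatives in $(s,v,\xi)$, even and homogeneous of degree two in these variables, such that*
$$|R|\le\varepsilon s_1^2,\qquad|D_{(s,v,\xi)}R|\le\varepsilon|s_1|,\qquad Q+R(x,s,v,\cdot)\in\mathcal M,$$
*and such that $J_\mu$ has no nonzero critical point for any $\mu\in I$.*

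**PROOF.** *Step 1. Definition of $R$.* Let $\varphi_1$ be an $L^2$-normalized eigenfunction of $L_1$ for $\mu_0$. By unique continuation, its zero set has measure zero. Denote by $\Lambda_l[q]$ the $l$th eigenvalue of $L_2+q$, with $\Lambda_0=-\infty$. Fix $l\ge1$ with $\Lambda_l[0]<\mu_0<\Lambda_{l+1}[0]$, and choose $\tau_*$ with
$$\Lambda_{l-1}[0]+\tau_*<\mu_0<\Lambda_l[0]+\tau_*.$$
If $\omega\in C_c^\infty(\{\varphi_1\ne0\})$, $0\le\omega\le1$, is sufficiently close to $1$ in measure, then $\Lambda_l[\tau_*\omega]>\mu_0$. Fix such an $\omega$. For some $\tau_2\in(0,\tau_*)$ we then have $\Lambda_l[\tau_2\omega]=\mu_0$, and this eigenvalue is simple. Let $\varphi_2$ be its eigenfunction. Choose $\tau_3>0$ so that $-\Delta-\tau_3\omega$ has lowest eigenvalue $0$, with eigenfunction $\varphi_3>0$.

Since $\mu_0$ is not an eigenvalue of $L_2$, we have $\omega\varphi_2\not\equiv0$. Choose a ball $B$ on whose closure $\omega\varphi_2\ne0$, and use this ball in §3. Put $\hat\beta=\beta/\int\beta$.

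For a small $\eta>0$, normalize $\varphi_2$ and $\varphi_3$ by
$$\sup_{\omega>0}|\varphi_2/\varphi_1|=\eta/4,\qquad\sup_{\omega>0}|\varphi_3/\varphi_1|=\eta.$$
Put $p_i=\operatorname{sgn}(s_i)(|s_i|-\eta|s_1|)_+$ for $i=2,3$, and
$$R^0=\omega\big[\tau_2(s_2^2-p_2^2)-\tau_3(s_3^2-p_3^2)\big].$$
This term will spread the eigenfunction into a rectangle of eigenfunctions.

On $\bar B$ introduce the coordinates
$$y=(s_1/\varphi_1,\ s_2/\varphi_2,\ s_3/\varphi_3)=(r,rb,ra).$$
Let $\rho>0$ be small. We call $\delta_1$ *admissible* if it is convex and of class $C^2$, vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $C^2[-5,5]$ norm at most $\rho$. Put
$$\delta(b)=(b-3)_+^2+\delta_1(b),\qquad\psi(a,b)=\tfrac12\big(a_+^2-e^{-b}a_-^2\big)-\delta(b)a,$$
$$m_0=\int\varphi_2^2,\qquad m(y)=y_1^2+m_0y_2^2,\qquad\Psi(y)=m(y)\psi(a,b).$$
Then
$$\psi_a=a_++e^{-b}a_--\delta(b),\qquad\psi_b=\tfrac12e^{-b}a_-^2-\delta'(b)a.$$
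For $0<b\le4$ we have $0<\delta\le4\delta'$. Treating the two signs of $a$ separately, we find
$$\nabla\psi\ne0\quad\text{and}\quad|\psi|\le4|\nabla\psi|\qquad(0<b\le4,\ |a|\le1).\tag{7}$$

We need two more smooth cutoffs, with values in $[0,1]$. The first, $\Theta(a,b)$, equals $1$ near $[-1,1]\times[-4,4]$ and is supported in $(-2,2)\times(-5,5)$. The second, $\kappa$, is a function of $|(s_2,s_3,v)|/|s_1|$ which equals $1$ when this ratio is at most $\frac12$ and vanishes when it is at least $1$. Define
$$R=\kappa\Big\{R^0+\Theta(a,b)\big[\rho\hat\beta\Psi(y)+\rho^2\Phi(x,y,v/\rho,\xi/\rho)-Q(\xi)\big]\Big\}.$$
The term containing $\Theta$ is zero for $x\notin B$, and $R=0$ for $s_1=0$.

Up to a term independent of $\xi$, $Q+R$ is a convex combination of $Q$ and a rescaled copy of $V$. It therefore belongs to $\mathcal M$. By Lemma 2(b), if $\rho$ is small in terms of $\eta$, then
$$|R|\le C\eta s_1^2,\qquad|D_{(s,v,\xi)}R|\le C\eta|s_1|,$$
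with $C$ independent of $\eta$. We shall choose $\eta$, then $\rho$, and finally $\delta_1$. In Steps 2–4 all estimates are uniform in the admissible $\delta_1$.

*Step 2. The equations.* By a *solution* we mean a nonzero critical point of $J_\mu$ with $\mu\in I$. A solution has $(s_1,s_2)\ne0$. The functions $(L_1-\mu)s_1$, $(L_2-\mu)s_2$ and $\Delta s_3$ are pointwise $O(\eta|s_1|)$. The map $v$ solves a diagonal constant coefficient elliptic system in divergence form, with data $O(\eta|s_1|)$.

Interior $L^q$ estimates now show that, as $\eta\to0$, suitably normalized solutions tend locally uniformly to $(\varphi_1,0,0,0)$. Fix $\eta$ so small that $C\eta\le\varepsilon$ and that, on $\operatorname{supp}\omega$, every solution takes its values where $\kappa\equiv1$ locally. We may also require that the normalization $\int s_1\varphi_1=1$ is possible and gives $s_1\varphi_1>0$ on $\operatorname{supp}\omega$.

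We use this normalization from now on. We write $\rho v$ in place of $v$, and put $\nu=\mu-\mu_0$. The equations for $s$ become
$$\begin{aligned}
(L_1-\mu_0)s_1+\eta\omega(\tau_2|p_2|-\tau_3|p_3|)\operatorname{sgn}\varphi_1+h_1&=\nu s_1,\\
(L_2+\tau_2\omega-\mu_0)s_2-\tau_2\omega p_2+h_2&=\nu s_2,\\
(-\Delta-\tau_3\omega)s_3+\tau_3\omega p_3+h_3&=0.
\end{aligned}\tag{8}$$
The functions $h_i$ vanish outside $B$ and are $O(\rho)$ in $L^\infty$. In particular $s$ is bounded in $H^1$ and in $W^{2,q}_{\rm loc}$ for each $q<\infty$. If $\Theta\equiv1$ near the values of $(a,b)$, then $v$ solves (5) and
$$2\varphi_ih_i=\rho\hat\beta\Psi_{y_i}(y)+\rho^2\Phi_{y_i}(x,y,v,Dv).\tag{9}$$

*Step 3. As $\rho\to0$, all limits of $s$ have the form $(\varphi_1,b\varphi_2,0)$ with a constant $b\in[-4,3]$, and $\nu\to0$.*

Along a subsequence, $s$ converges in $H^1$ and in $C^1_{\rm loc}$ to a solution of (8) with $h=0$. Consider this limit. Testing the third equation with $s_3$ gives $\omega p_3=0$ and $s_3=a\varphi_3$ with $a$ constant. Testing the first with $\varphi_1$ then gives
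$$\nu=\eta\tau_2\int\omega|p_2||\varphi_1|\ge0.$$
Suppose $\nu>0$. Then $s_2\ne0$ is an eigenfunction of $L_2+\tau_2\omega(1-p_2/s_2)$, where $0/0$ is read as $0$. Its eigenvalue $\mu$ lies in $(\mu_0,\Lambda_{l+1}[0])$. But the added potential lies between $0$ and $\tau_2\omega$, so the min-max principle excludes such an eigenvalue (compare Dolph [8]). Hence $\nu=0$ and $\omega p_2=0$. The limit is therefore $(\varphi_1,b\varphi_2,a\varphi_3)$, with constants $|b|\le4$ and $|a|\le1$. In particular (9) holds along the sequence.

Along the sequence put $\pi_i=\tau_i\int\omega p_i\varphi_i$. By uniform convergence, $\omega p_2=0$ eventually unless $|b|=4$. Where $\omega p_2\ne0$, we have $b\varphi_2\operatorname{sgn}p_2=\eta|\varphi_1|(1+o(1))$ uniformly. Consequently
$$\eta\tau_2\int\omega|p_2||\varphi_1|=(b+o(1))\pi_2,\qquad b\pi_2\ge0.$$
The same statements hold for $a$ and $\pi_3$, with $|a|=1$ in place of $|b|=4$. Testing (8) with $\varphi_1,\varphi_2,\varphi_3$ gives
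$$\begin{aligned}
(b+o(1))\pi_2-(a+o(1))\pi_3+\tfrac\rho2\Psi_{y_1}&=\nu+o(\rho),\\
-\pi_2+\tfrac\rho2\Psi_{y_2}&=(m_0b+o(1))\nu+o(\rho),\\
\pi_3+\tfrac\rho2\Psi_{y_3}&=o(\rho).
\end{aligned}$$
Here $\Psi$ is taken with $\delta_1=0$ and evaluated at $(1,b,a)$. With $m=1+m_0b^2$,
$$\Psi_{y_1}=2\psi-m(a\psi_a+b\psi_b),\qquad\Psi_{y_2}=2m_0b\psi+m\psi_b,\qquad\Psi_{y_3}=m\psi_a.$$
The limiting linear system for $(\nu,\pi_2,\pi_3)/\rho$ is nonsingular. Solving it, we get $2\pi_2/\rho\to m\psi_b$ and $2\pi_3/\rho\to-m\psi_a$. Therefore
$$a\psi_a\le0,\quad\text{and }\psi_a=0\text{ unless }|a|=1;\qquad b\psi_b\ge0,\quad\text{and }\psi_b=0\text{ unless }|b|=4.$$
If $a<0$, then $\psi_b>0$, so $b=4$. But then $\psi_a\le e^{-4}-1<0$, which is impossible. If $a>0$, then $\psi_a\le0$ forces $b>3$. But then $\psi_b<0$, which is also impossible. Thus $a=0$, and $\psi_a=0$ gives $b\le3$. This proves the assertion of Step 3.

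For small $\rho$, every solution therefore satisfies (5) and (9), and has $\omega p_3=0$ and $\frac12\le r\le2$. Put $b^*=\max_{\bar B}b(x)$. If $b^*>0$, then also $\omega p_2=0$.

*Step 4. Inequality* (6) *is impossible.* Decompose $s_i=\bar y_i\varphi_i+z_i$ with $z_i\perp\varphi_i$ in $L^2$, and write $\bar y=(1,\bar b,\bar a)$. We claim that, for small $\rho$, no solution with $b^*>0$ and $\bar b>0$ satisfies (6) for the functions $y,\bar y,v$.

Write $\|z\|$ for the $H^1$ norm. We have $\|y-\bar y\|_{H^1(B)}\le C\|z\|$. The terms containing $p_2$ and $p_3$ in (8) vanish. For small $\nu$, the linear operators there are uniformly invertible on the complements of the $\varphi_i$. Hence
$$\|z\|\le C\|h\|_{H^{-1}}.\tag{10}$$
By (6), (9) and the Lipschitz continuity of $\nabla\Psi$, the right side is at most $C\rho(|\nabla\Psi(\bar y)|+\|z\|)$. Using (7), we get
$$\|z\|\le C\rho|\nabla\psi(\bar a,\bar b)|.$$
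On the other hand, testing (8) with the $\varphi_i$ gives
$$\rho\nabla\Psi(\bar y)-\nu\nabla m(\bar y)=O(\rho\|z\|).$$
Taking the scalar product with $\bar y$, we find $\nu=\rho\psi(\bar a,\bar b)+O(\rho\|z\|)$. The last two components then give $|\nabla\psi(\bar a,\bar b)|\le C\|z\|$. All these constants are independent of $\rho$, $\bar b$ and $\delta_1$. For small $\rho$ we conclude that $\nabla\psi(\bar a,\bar b)=0$, contrary to (7). This proves the claim.

It follows that $b^*<3$ for all solutions when $\rho$ is small. Otherwise Step 3 gives a sequence with $\rho\to0$ and $y\to(1,3,0)$ uniformly. Lemma 3 applies to it, and contradicts the claim. We now fix $\rho$.

*Step 5. Choice of $\delta_1$.* Since $b^*<3$, we have $\delta=\delta_1$ on the range of $b(x)$. Test the last equation of (8) with $\varphi_3$. This gives
$$\int_B\big(\hat\beta\,m(y)r^{-1}\psi_a+\rho\,rV_a\big)dx=0,$$
where $V_a$ is evaluated at $(x,a,b,v/r,Dv/r)$. By (4) and the formula for $\psi_a$,
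$$\int_B\big(\beta|a|+V_a\big)dx\le C\delta_1(b^*).\tag{11}$$

If $b^*\le0$, then $V_a=0$ almost everywhere. From $G=0$ we obtain $v=0$ on $B$, and hence $Z=0$. But $\chi(0)>0$, so (4) gives a contradiction. Thus $b^*>0$.

We claim that for every integer $i\ge1$ there is an $\varepsilon_i>0$ such that, whatever the admissible $\delta_1$, no solution satisfies
$$b^*\ge1/i,\qquad\delta_1(b^*)\le\varepsilon_i.\tag{12}$$
Suppose not. Take a sequence of admissible functions and of solutions $(y_j,v_j)$, with $b_j^*\ge1/i$, for which the right side of (11) tends to zero. We may assume that $y_j\to y$ in $C^1(\bar B)$, that $v_j\rightharpoonup v$ in $H^1$, and that $V_a\to0$ almost everywhere. By (11), the limit has $a=0$.

The open set $O=\{x\in B:b(x)>0\}$, formed with the limit $b$, is not empty. By the form of $G$, almost everywhere on $O$,
$$v_j\to v=r\,e_b,\qquad Dv_j\to Dv=r\,De_b.$$
Here $e_b(x)$ and its gradient at fixed $b$ are evaluated at $b=b(x)$. Differentiating the first identity and comparing with the second, we obtain
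$$e_b\otimes Dr+r\,\partial_be_b\otimes Db=0\quad\text{in }O.$$
The vector $e_b$ is a nonzero real multiple of $U(x/b)$. Modulo that vector, $\partial_be_b$ is a nonzero multiple of $(i(k_j\cdot x)U_j(x/b))_j$. This last vector is orthogonal to $U(x/b)$, and it is nonzero unless $x_1=x_2=0$. Hence $Dr=Db=0$ in $O$. By continuity $O=B$, and $y$ is constant, with $0<b\le3$.

It follows from Lemma 2(b),(c) that $\Phi_y(\cdot,y_j,v_j,Dv_j)\to0$ boundedly almost everywhere. Also $\nabla\Psi(y_j)\to0$ uniformly, because $a_j\to0$ and $\delta_1(b_j^*)\to0$. By (9) and (10), $z\to0$ in $H^1$. The $W^{2,q}$ bounds then give $y_j-\bar y_j\to0$ uniformly, so $r=1$. Lemma 3 now applies and contradicts Step 4. The claim is proved.

Finally, take
$$\delta_1(b)=\sum_{i\ge1}t_i\,(b-1/i)_+^3.$$
Choose the numbers $t_i>0$ so small that $\delta_1$ is admissible, $\delta_1(3)\le\varepsilon_1$, and $\delta_1(1/(i-1))\le\varepsilon_i$ for $i\ge2$. Every $b^*\in(0,3)$ then satisfies (12) for some $i$. Hence there is no solution. Q.E.D.

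**5.** We shall use the following facts on Young measures [9], [11]. Call a probability measure on matrices a *gradient measure* if it has finite second moment and satisfies Jensen's inequality for all quasiconvex functions of at most quadratic growth.

(Y1) If $u_j\rightharpoonup u$ in $X$, a subsequence of $Du_j$ generates gradient measures $\nu_x$ with barycentre $Du(x)$, for almost every $x$. For continuous $h$,
$$\liminf\int h(x,u_j,Du_j)\,dx\ge\iint h(x,u,\xi)\,d\nu_x(\xi)\,dx,$$
provided the negative parts of the integrands are equi-integrable. If the integrands themselves are equi-integrable, the integrals converge to the right side.

(Y2) A gradient measure with barycentre $A$ is the limit of the distributions of $A+D\phi_j$ for some $\phi_j\in C_c^\infty((0,1)^n;\mathbb R^N)$, when tested against continuous functions of at most quadratic growth.

**PROOF OF THEOREM 1.** For generic $q$ the Dirichlet eigenvalues of $L=-\Delta+q$ are simple [16]. Fix such a $q\in C^1(\bar\Omega)$, with $q\ge2$. Let $q_0>0$ be smaller than the first spectral gap of $L$, and not equal to a difference of two of its eigenvalues. Then $T=\operatorname{diag}(L,L+q_0)$ has simple eigenvalues $2<\mu_1<\mu_2<\cdots$. For $k\ge2$, $\mu_k$ is an eigenvalue of one of the two blocks and exceeds the lowest eigenvalue of the other. So the Proposition applies to it, after exchanging the blocks if necessary.

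Write $u=(w,s_3,v)\in\mathbb C^2\times\mathbb R\times\mathbb R^6$, let $\Pi u=\operatorname{Re}w$, and put
$$F_0=|Dw|^2+q|w|^2+q_0|w_2|^2-2\operatorname{Re}w\cdot\operatorname{Im}w+|Ds_3|^2+Q(Dv).$$
For any integrand in $\mathcal F$, Euler's identity gives $f(u)=\lambda g(u)$ at a solution, so eigenvalues are positive. Given $\lambda>0$, write
$$\lambda=\mu-1/\mu\quad(\mu>1),\qquad\alpha(\mu)=\arctan(1/\mu),\qquad w=e^{i\alpha(\mu)}(s+id),\quad s,d\in\mathbb R^2.$$
The matrix $\begin{pmatrix}\lambda&1\\1&0\end{pmatrix}$ has eigenvalues $\mu$ and $-1/\mu$. Hence the functional $f_0$ with integrand $F_0$ satisfies
$$f_0-\lambda g=\big((T-\mu)s,s\big)+\big((T+\mu^{-1})d,d\big)+\int\big(|Ds_3|^2+Q(Dv)\big)dx.\tag{13}$$
The eigenvalues of $F_0$ are therefore $\lambda_k=\mu_k-1/\mu_k$. They are simple, and the $k$th eigenfunction takes its $w$-values in the plane $e^{i\alpha(\mu_k)}\mathbb R^2$. Different eigenvalues correspond to different planes, which is what allows us to treat them separately.

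Choose pairwise disjoint compact intervals $I_k'\subset(1,\infty)$, and compact intervals $I_k\subset\operatorname{int}I_k'$ with $\mu_k\in\operatorname{int}I_k$. Let $\mathcal D=\{k:\lambda_k\notin\Sigma\}$. For $k\in\mathcal D$, let $R_k$ be given by the Proposition for the interval $I_k$ and a small number $\varepsilon_k$.

Consider the open cone in $\mathbb C^2$ on which
$$|w_1^2+w_2^2|>\tfrac12|w|^2,\qquad0<\arg(w_1^2+w_2^2)<\tfrac\pi2.$$
On it define
$$\hat\alpha(w)=\tfrac12\arg(w_1^2+w_2^2),\qquad\hat s(w)=\operatorname{Re}\big(e^{-i\hat\alpha(w)}w\big).$$
The map $\hat s$ is smooth, odd and homogeneous of degree one. Choose smooth even cutoffs $0\le\kappa_k\le1$ on $\mathbb C^2\setminus\{0\}$, homogeneous of degree zero, as follows. The support of $\kappa_k$ lies in the part of the cone where $\hat\alpha\in\alpha(\operatorname{int}I_k')$. Moreover $\kappa_k=1$ in a neighbourhood of the punctured planes $e^{i\alpha(\mu)}\mathbb R^2\setminus\{0\}$, $\mu\in I_k$. Put
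$$\tilde R_k=\kappa_k(w)\,R_k\big(x,(\hat s(w),s_3),v,Dv\big),\qquad F=F_0+\sum_{k\in\mathcal D}\tilde R_k,$$
with $\tilde R_k=0$ at $w=0$.

Below, $C_k$ denotes constants independent of the numbers $\varepsilon_j$, and $\nabla$ is the gradient in $(u,\xi)$. We have $|\tilde R_k|\le C_k\varepsilon_k|w|^2$ and $|\nabla\tilde R_k|\le C_k\varepsilon_k|w|$. We require $\sum C_k\varepsilon_k\le\min(\varepsilon,1)$. Then $F\in\mathcal F$, and (ii) holds.

*Proof of* (i). The cutoffs $\kappa_k$ have disjoint supports. So $F(x,u,\cdot)$ is the sum of $|Dw|^2+|Ds_3|^2$ and a member of $\mathcal M$ evaluated at $Dv$. It is therefore polymonotone and uniformly polyconvex, with uniformly Lipschitz gradient.

Let $u_j\rightharpoonup u$. Since $F_\xi:\xi\ge-C|u|^2$ and $u_j\to u$ in $L^2$, (Y1) gives, along a subsequence,
$$\liminf\,(f'u_j,u_j-u)\ge\iint\big[F(x,u,\cdot)\big](Du,\xi-Du)\,d\nu_x(\xi)\,dx.$$
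Null forms in $\xi-Du(x)$ have zero integral against $\nu_x$. By polymonotonicity the right side is nonnegative. This proves (P).

*Proof of* (iii). In the coordinates $(s,d)$ associated with $\mu$ we have
$$|\nabla\tilde R_k|\le C_k\varepsilon_k|d|\quad(\mu\notin I_k'),\qquad|\partial_d\tilde R_k|\le C_k\varepsilon_k|d|\quad(\mu\in I_k).\tag{14}$$
The first bound holds because $|w|\le C_k|d|$ on the support of $\kappa_k$, uniformly for $\mu\notin I_k'$. For the second it suffices to consider $|d|\le|s|/C_k$, where $\kappa_k\equiv1$. There
$$\hat s=s\cos(\alpha-\hat\alpha)-d\sin(\alpha-\hat\alpha),$$
where $\alpha-\hat\alpha$ is a smooth function of $(s,d)$, homogeneous of degree zero, which vanishes at $d=0$. Thus $\partial_d\hat s=O(|d|/|s|)$, and the bound follows.

Let $u$ solve (1). By (13),
$$(T+\mu^{-1})d=-\tfrac12\sum_k\partial_d\tilde R_k,\qquad(T-\mu)s=-\tfrac12\sum_k\partial_s\tilde R_k.\tag{15}$$

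Suppose first that $\mu\in I_k'\setminus I_k$ for some $k\in\mathcal D$. We use $T\ge2$, and (14) for the indices other than $k$. The first equation of (15) gives $\|d\|_2\le C_k\varepsilon_k\|w\|_2$. The set $I_k'\setminus I_k$ has positive distance from the spectrum of $T$, so the second equation gives $\|s\|_2\le C_k\varepsilon_k\|w\|_2$. If $\varepsilon_k$ is small, then $w=0$. All the $\nabla\tilde R_j$ then vanish, and $u=0$.

For every other $\mu$, (14) shows that the right side of the first equation of (15) is bounded pointwise by $|d|/2$. Hence $d=0$. Two cases remain.

If $\mu\in I_k$ with $k\in\mathcal D$, then by (14) only $\tilde R_k$ contributes to the equations. On the plane $d=0$ it coincides with $R_k$. So $((s,s_3),v)$ is a critical point of the functional $J_\mu$ of the Proposition, and $u=0$.

If $\mu$ lies in no $I_k'$ with $k\in\mathcal D$, then all the $\nabla\tilde R_k$ vanish along $u$. So $u$ solves the linear problem for $F_0$. Conversely, for such $\mu$ every solution of the linear problem has $d=0$, and solves (1) by (14).

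The eigenvalues are therefore exactly the members of $\Sigma$, and each is simple. Q.E.D.

**6. PROOF OF THEOREM 2.** Put $\sigma(x,\xi)=F_\xi(x,0,\xi)$. Fix $x_0\in\Omega$, a matrix $A$, and $\phi\in C_c^\infty((0,1)^n;\mathbb R^N)$. Take $u\in X$ with $Du=A$ on a small cube about $x_0$. On this cube add to $u$ rescaled periodic copies of $\phi$, with period tending to zero. Apply (P) to the resulting sequence, and then shrink the cube. We obtain
$$\int\sigma(x_0,A+D\phi):D\phi\ge0.$$
By (Y2), every gradient measure $\nu$ with barycentre $\bar\nu$ satisfies
$$\int\sigma(x_0,\xi):(\xi-\bar\nu)\,d\nu(\xi)\ge0.\tag{16}$$

The usual deformation argument on the smooth symmetric hypersurface $\{g=1\}$ needs no compactness to produce almost critical points. It gives $u_j$ with
$$g(u_j)=1,\qquad f(u_j)\to c_k,\qquad f'u_j-t_jg'u_j\to0\ \text{ in }X^*$$
for some real numbers $t_j$. The sequence $u_j$ is bounded, and $t_j\to c_k$ by Euler's identity. Pass to a subsequence with $u_j\rightharpoonup u$, generating measures $\nu_x$. Then $g(u)=1$, and testing with $u_j-u$ gives
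$$\int\sigma(x,Du_j):(Du_j-Du)\,dx\to0.$$
Since $\sigma:\xi=2F(x,0,\xi)\ge0$, (Y1) applies. It shows that equality holds in (16) for $x_0=x$ and $\nu=\nu_x$, for almost every $x$.

Fix such an $x$, and write $A=Du(x)$ and $\bar\sigma=\int\sigma(x,\xi)\,d\nu_x$. Let $H$ be a matrix of rank one. Quasiconvex functions are convex in rank-one directions, so $\frac12(\nu_x+\delta_{A+2H})$ is a gradient measure, with barycentre $A+H$. For this measure (16) reads
$$\big(\sigma(x,A+2H)-\bar\sigma\big):H\ge0.$$
Replace $H$ by $tH$, and let $t\to0$ from both sides. Since matrices of rank one span all matrices, $\bar\sigma=\sigma(x,A)$.

Thus $\sigma(x,Du_j)\rightharpoonup\sigma(x,Du)$ in $L^2$. The remaining terms of the equation depend only on $x$ and $u_j$, and they converge strongly. Hence $f'u=c_kg'u$, with $u\ne0$. Q.E.D.
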